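# WHEN IS THE LINEAR RELAXATION OF MINIMAX BEAMFORMER DESIGN EXACT FOR LONG FILTERS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A minimax broadband beamformer can be computed from a semi-infinite program that bounds the real and imaginary parts of the error separately, with a quadratic perturbation of weight $\epsilon$ added to the cost. We ask what this relaxation loses when the filter length $L$ grows and the prescribed delay is a fraction $\alpha\in(0,1)$ of $L$. We assume continuous data on finitely many disjoint bands, no redundant microphone, and zero desired response on bands that contain the zero or Nyquist frequency. For all but countably many $\alpha$, we find the limit of the optimal value, both for fixed $\epsilon>0$ and for $\epsilon$ tending to zero at a given exponential rate. If $\alpha>1/5$ and $\epsilon>0$ is fixed, the optimal values and solutions of the relaxed and unrelaxed perturbed problems agree in the limit. If $\epsilon\to0$ and $\alpha\ne1/5$, the optimal values agree in the limit for all data exactly when $\alpha>1/5$ and the exponential rate is zero.

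**Key words:** *semi-infinite programming, beamformer design, linear relaxation, performance limit, equilibrium measure*

**Mathematics Subject Classification:** *90C34, 41A50, 31A15*

## 1 Introduction

Minimax design of a broadband beamformer is a complex Chebyshev approximation problem. It becomes a linear semi-infinite program when the disc that confines the error is replaced by a polygon. A square loses at most a factor $\sqrt2$ [3], and a regular $2p$-gon at most $\sec(\pi/2p)$ [14]. Yiu, Yang, Nordholm and Teo [16] used the $l_1$ measure, which adds the maxima of the real and imaginary parts and loses at most a factor $2$. Gao, Yiu and Wu [7] added a perturbation of weight $\epsilon$ to this program so that an exchange algorithm applies. They proved convergence as $\epsilon\to0$ for a fixed problem, and used the method to design sparse filters.

These loss factors compare norms in the plane, and they take no account of the filter length $L$. Long filters have been studied for the unrelaxed problem, whose performance limit is obtained by optimizing each frequency separately [6, 9]. We know of no corresponding result for the relaxation. The difficulty is that the desired response contains a delay $\tau\approx\alpha L$, with $\alpha=1/2$ in [7]. The error therefore rotates ever faster with frequency, and a polygon is not invariant under rotation.

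In this paper we ask whether the relaxed program still solves the original problem when the filters are long. A rotating error can use the corners of a square only through the harmonics $\dots,-7,-3,5,9,\dots$ of its rotation. We show that a weighted equilibrium measure decides which of these the filter can produce. Under assumptions (i)–(iv) of Section 2, the consequences are as follows.

* For fixed $\epsilon>0$ and $\alpha>1/5$, the relaxed and unrelaxed perturbed problems have asymptotically the same value and the same solution (Theorem 3.3). The constant $1/5$ cannot be lowered.
* For $\epsilon=e^{-2\kappa L+o(L)}\to0$, and for $\epsilon=0$, the optimal value has an explicit limit for all but countably many $\alpha$ (Theorem 3.4).
* For vanishing $\epsilon$ and $\alpha\neq1/5$, this limit agrees with that of the unrelaxed problem for all data if and only if $\alpha>1/5$ and $\kappa=0$. Otherwise there are data for which the true error of every optimal design stays above the performance limit (Corollary 5.3).

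Thus the perturbation, introduced in [7] for algorithmic reasons, also removes the relaxation gap, and the limits $\epsilon\to0$ and $L\to\infty$ need not commute.

The proofs borrow two-scale convergence [2, 11], weighted potentials and their discretization [13], and Dyn'kin's construction of polynomials from almost analytic extensions [5]. Adcock and Huybrechs [1] quantified the extra resolution that trigonometric polynomials gain on a single arc, and equilibrium measures have been used to study related extension methods in [8, 15]. Lemma 3.1 is a local resolution result for several arcs and a prescribed size of the coefficients.

The problems are formulated in Section 2, and their limits are found in Section 3. Section 4 treats the true error of the designs. Section 5 gives examples showing that the conditions are sharp.

## 2 The Relaxation and Its Limit Problems

### 2.1 Formulation

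Let $j=\sqrt{-1}$, and let $\omega=2\pi f/f_s\in[0,\pi]$ be the normalized frequency. The design region is a finite union $\Omega=\bigcup_\nu R_\nu\times I_\nu$ of products of position sets and frequency bands. Put $B=\bigcup_\nu I_\nu$, let $B^\circ$ be $B$ without the endpoints of the bands, and write $R(\omega)=R_\nu$ for $\omega\in I_\nu$.

The array response is $a(r,\omega)\in\mathbb C^N$ and the desired response is $e^{-j\tau\omega}D(r,\omega)$. For taps $w_0,\dots,w_{L-1}\in\mathbb R^N$, define
$$W(\omega)=\sum_{l=0}^{L-1}w_le^{-jl\omega},\qquad E(r,\omega)=a(r,\omega)^TW(\omega)-e^{-j\tau\omega}D(r,\omega).$$
Then $\|w\|^2=\frac1\pi\int_0^\pi\|W\|^2d\omega$. Throughout the paper we assume:

(i) The $I_\nu$ are disjoint closed intervals of positive length, and the $R_\nu$ are nonempty compact sets. The functions $a$ and $D$ are continuous on $\Omega$. None of these depends on $L$.

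(ii) For each $\omega\in B$, the vectors $a(r,\omega)$, $r\in R(\omega)$, span $\mathbb C^N$.

(iii) $D=0$ on $R_\nu\times I_\nu$ whenever $I_\nu$ contains $0$ or $\pi$.

(iv) The real delay $\tau=\tau_L$ satisfies $\tau/L\to\alpha\in(0,1)$.

Assumption (ii) says that no microphone is redundant. The letters $C$ and $c$ denote positive constants independent of $L$. By (ii) and compactness,
$$\|\xi\|\le C\max_{r\in R(\omega)}|a(r,\omega)^T\xi|\qquad(\xi\in\mathbb C^N,\ \omega\in B).\tag{2.1}$$

For $\epsilon\ge0$, problem (4.9) of [7] is
$$\begin{cases}\min& z_1+z_2+\epsilon(\|w\|^2+z_1^2+z_2^2)\\ \text{s.t.}&|\operatorname{Re}E|\le z_1,\quad|\operatorname{Im}E|\le z_2\quad\text{on }\Omega.\end{cases}\tag{$R_{L,\epsilon}$}$$
The unrelaxed problem with the same cost is
$$\begin{cases}\min& 2z+\epsilon(\|w\|^2+2z^2)\\ \text{s.t.}&|E|\le z\quad\text{on }\Omega.\end{cases}\tag{$M_{L,\epsilon}$}$$
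Both have solutions, by (2.1). Denote their values by $v_L(\epsilon)$ and $u_L(\epsilon)$ respectively. Taking $z_1=z_2=z$, and then $w=0$, gives
$$v_L(\epsilon)\le u_L(\epsilon)\le2\|D\|_\infty+2\epsilon\|D\|_\infty^2.\tag{2.2}$$

### 2.2 The problem at one frequency

Put $n_k=4k+1$. For a finite set $K\subset\mathbb Z$ containing $0$, let $\mathcal T_K$ be the space of functions $F(\theta)=\sum_{k\in K}U_ke^{-jn_k\theta}$ with $U_k\in\mathbb C^N$. Define
$$h(\omega,F)=\max_{r\in R(\omega),\ \theta\in\mathbb R}\operatorname{Re}\big[a(r,\omega)^TF(\theta)-D(r,\omega)e^{-j\theta}\big],\qquad\delta_K(\omega)=\min_{F\in\mathcal T_K}h(\omega,F).$$
Replacing $\theta$ by $\theta+\pi/2$ multiplies the bracket by $-j$. Hence $h$ bounds the absolute values of both its real and its imaginary part. The function $h$ is convex in $F$, and (2.1) gives
$$\|F\|_\infty\le C(1+h(\omega,F)).\tag{2.3}$$
So the minimum is attained, and the minimizers are bounded uniformly in $\omega$ and $K$. It follows that the functions $\delta_K$ are equicontinuous on $B$. They decrease as $K$ grows. For $K=\{0\}$ we write
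$$\delta(\omega)=\min_{U\in\mathbb C^N}\max_{r\in R(\omega)}|a^TU-D|,\qquad\delta^*=\max_B\delta.$$
The number $\delta^*$ is the performance limit of the unrelaxed problem. Every design has $\max_\Omega|E|\ge\delta^*$.

### 2.3 Local resolution

Let $\mathbb T$ be the unit circle and $\Gamma=\{e^{\pm j\omega}:\omega\in B\}$. For $0\le\kappa\le\infty$, call a subharmonic function $u$ on $\mathbb C$ *admissible* if
$$u\le0\ \text{on }\Gamma,\qquad u\le\kappa\ \text{on }\mathbb T,\qquad u(\zeta)\le\log^+|\zeta|+O(1).$$
Let $g_\kappa$ be the supremum of the admissible functions, and put
$$G_\kappa(\omega,y)=g_\kappa(e^{y-j\omega})-y/2.$$
Then $g_0=\log^+|\zeta|$, and $g_\infty$ is the Green function of $\Gamma$ with pole at infinity. We use the basic facts of potential theory in [12].

**Lemma 2.1.** *The following statements hold.*

(1) *We have $g_\kappa(\zeta)=c_\kappa+\int\log|\zeta-\xi|\,d\mu_\kappa(\xi)$, with a real constant $c_\kappa$ and an atomless probability measure $\mu_\kappa$ on $\mathbb T$. Moreover,*
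$$\log^+|\zeta|\le g_\kappa(\zeta)\le\min\{C\operatorname{dist}(\zeta,\Gamma)^{1/2},\ \kappa+\log^+|\zeta|\}.\tag{2.4}$$

(2) *The limit $\sigma_\kappa(\omega)=\lim_{y\to0}G_\kappa(\omega,y)/|y|$ exists locally uniformly on $B^\circ$. It is continuous in $\omega$, and $\sigma_\kappa\ge\sigma_0\equiv1/2$.*

(3) *The map $\kappa\mapsto\sigma_\kappa$ is nondecreasing and continuous on $[0,\infty]$, locally uniformly on $B^\circ$.*

(4) *If $\kappa>0$ and $\omega_0\in(0,\pi)$ is an endpoint of a band, then $G_\kappa(\omega,y)/|y|\to\infty$ as $(\omega,y)\to(\omega_0,0)$ with $y\ne0$.*

*Proof.* The function $g_0$ is admissible, and the maximum principle gives $g_\kappa\le\kappa+g_0$. Also $g_\kappa\le g_\infty$, which is at most the Green function of any arc in $\Gamma$. The latter is Hölder continuous with exponent $1/2$. This proves (2.4).

The upper regularization of $g_\kappa$ obeys the same continuous bounds. It is therefore admissible and equals $g_\kappa$. Poisson modification shows that $g_\kappa$ is harmonic off $\mathbb T$. Since $g_\kappa-g_0$ is bounded, the Riesz decomposition gives (1).

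By (1), $g_\kappa(\zeta)=\log|\zeta|+g_\kappa(1/\bar\zeta)$, so $G_\kappa$ is even in $y$. It is harmonic for $y>0$, is at least $|y|/2$, and vanishes continuously on $B\times\{0\}$. The reflection principle gives (2).

Monotonicity in (3) is clear, and $g_\kappa=g_\infty$ for $\kappa\ge\max_{\mathbb T}g_\infty$. Convex combinations of admissible functions give
$$g_\kappa-g_0\ge(\kappa/\kappa')(g_{\kappa'}-g_0)\qquad(0<\kappa<\kappa'<\infty).\tag{2.5}$$
This proves continuity on $(0,\infty]$. In the unit disc, $g_\kappa$ is at most $\kappa$ times the Poisson integral of the indicator of $\mathbb T\setminus\Gamma$. Hence $\sigma_\kappa\le1/2+C\kappa$ on each compact subset of $B^\circ$, and (3) follows.

By (2.5), it suffices to prove (4) for $\kappa=\infty$. Let $\omega_0$ be a right endpoint; the other case is symmetric. In the variable $s=(\omega-\omega_0+jy)^{1/2}$, the function $G_\infty$ is positive and harmonic in a small half-disc $\operatorname{Re}s>0$, and vanishes on its diameter. By Hopf's lemma, $G_\infty\ge c\operatorname{Re}s\ge c|y|/(2|s|)$ near $s=0$. □

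The jump of the normal derivative shows that $\sigma_\kappa/\pi$ is the density of $\mu_\kappa$ on $\Gamma$. For $\omega\in B^\circ$, define the set of available harmonics by
$$K_\kappa(\omega)=\{k\in\mathbb Z:\ |n_k\alpha-\tfrac12|<\sigma_\kappa(\omega)\}.\tag{2.6}$$
Define $\bar K_\kappa(\omega)$ in the same way with $\le$ in place of $<$. Both sets are finite and contain $0$.

## 3 Convergence

The first lemma identifies the oscillations that a filter can reproduce. Here $W_L$ denotes a filter with $L$ real taps, and $w^L$ its vector of taps.

**Lemma 3.1.** *Let $b_L$ be real numbers with $b_L/L\to\beta$.*

(1) *Let $\kappa<\infty$, and let $\phi$ be smooth with compact support in $(0,\pi)$. Suppose that, for some $c_0>0$,*
$$G_\kappa(\omega,y)\ge(|\beta-\tfrac12|+c_0)|y|\qquad(\omega\in\operatorname{supp}\phi,\ |y|\le c_0).\tag{3.1}$$
*Then there are filters $W_L$ such that $W_L-\phi e^{-jb_L\omega}$ is $O(1/L)$ uniformly on $B$, and $O(e^{\kappa L}/L)$ uniformly on $[0,\pi]$.*

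(2) *Let the filters $W_L$ be uniformly bounded on $B$, with $\limsup L^{-1}\log\|w^L\|\le\kappa\le\infty$. Then $e^{jb_L\omega}W_L$ tends weakly to zero in $L^2$ of the set $\{\omega\in B^\circ:\sigma_\kappa(\omega)<|\beta-\frac12|\}$.*

*Proof.* We may treat one component at a time.

(1) Divide $\mathbb T$ into $L$ arcs of $\mu_\kappa$-measure $1/L$. Choose a point $\xi_i$ in each, and put $P(\zeta)=e^{Lc_\kappa}\prod_{i=1}^L(\zeta-\xi_i)$. The oscillations of $\xi\mapsto\log|\zeta-\xi|$ on these arcs add up to at most its total variation. Thus
$$\big|\log|P(\zeta)|-Lg_\kappa(\zeta)\big|\le2\log\frac{1+|\zeta|}{|1-|\zeta||}\qquad(\zeta\notin\mathbb T).\tag{3.2}$$
As the zeros lie on $\mathbb T$, we have $|P(x)|\le|P((1+L^{-2})x)|$ for $x\in\mathbb T$. By (2.4) and (3.2),
$$|P|\le CL^4\ \text{on }\Gamma,\qquad|P|\le CL^4e^{\kappa L}\ \text{on }\mathbb T.\tag{3.3}$$

Take a smooth $\chi$ supported in $(-c_0,c_0)$ and equal to $1$ near $0$. For $\zeta=e^{y-j\omega}$ with $0<\omega<\pi$, define
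$$\Psi(\zeta)=e^{-jb_L(\omega+jy)}\chi(y)\sum_{i=0}^7\phi^{(i)}(\omega)\frac{(jy)^i}{i!},$$
and put $\Psi=0$ elsewhere. This function is smooth with compact support, and $|\bar\partial\Psi|\le C|y|^7e^{b_Ly}$. The Cauchy–Pompeiu formula states that $\Psi(x)=\frac1\pi\int\bar\partial\Psi(\zeta)(x-\zeta)^{-1}dA(\zeta)$. The function
$$p(x)=\frac1\pi\int_{|y|\ge1/L}\frac{\bar\partial\Psi(\zeta)}{x-\zeta}\Big(1-\frac{P(x)}{P(\zeta)}\Big)dA(\zeta)$$
is a polynomial of degree less than $L$.

For large $L$, (3.1) gives $b_Ly-Lg_\kappa(\zeta)\le-c_0L|y|/2$ on the support of $\Psi$. For $x\in\mathbb T$ we also have $|x-\zeta|\ge c|y|$ there. Using (3.2), we obtain
$$|p(x)-\Psi(x)|\le C\int_{|y|<1/L}y^6\,dy+CL^2|P(x)|\int_{\mathbb R}y^6e^{-c_0L|y|/2}dy\le CL^{-7}+CL^{-5}|P(x)|.$$
The filter $W_L(\omega)=p(e^{-j\omega})+\overline{p(e^{j\omega})}$ has real taps. Since $\Psi(e^{j\omega})=0$ for $0\le\omega\le\pi$, statement (1) follows from (3.3).

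(2) Let $\phi$ be a test function supported in the stated set. Choose $\kappa'>\kappa$ such that $\sigma_{\kappa'}<|\beta-\frac12|$ on $\operatorname{supp}\phi$, which is possible by Lemma 2.1(3). If $\kappa=\infty$, take $\kappa'=\infty$.

Regard $W_L$ as a polynomial in $\zeta$. For large $L$, the function $L^{-1}\log(|W_L|/C)$ is admissible for $\kappa'$, so $|W_L|\le Ce^{Lg_{\kappa'}}$. The entire function $H_L(s)=e^{jb_Ls}W_L(s)$ therefore satisfies
$$|H_L(\omega+jy)|\le Ce^{-cL|y|}$$
for $\omega\in\operatorname{supp}\phi$ and all small $y$ with the sign of $\beta-\frac12$. Apply Green's formula on that side of the real axis, with a cutoff $\chi$ of small support. This gives
$$\Big|\int\phi H_L\,d\omega\Big|\le2\iint|\bar\partial(\phi\chi)|\,|H_L|\,d\omega\,dy=O(1/L).$$
Since $H_L$ is bounded on $B$, (2) follows. □

The second lemma passes the constraints to the limit.

**Lemma 3.2.** *Let $(w^L,z_1^L,z_2^L)$ satisfy the constraints of $(R_{L,\epsilon})$, with $z_1^L,z_2^L$ bounded and $\limsup L^{-1}\log\|w^L\|\le\kappa$. Every subsequence has a further subsequence along which $z_i^L\to z_i$ and $e^{jn_k\tau\omega}W_L\rightharpoonup U_k$ in $L^2(B)$ for all $k\in\mathbb Z$. For almost every $\omega\in B$, we have $U_k(\omega)=0$ for $k\notin\bar K_\kappa(\omega)$, and*
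$$h\Big(\omega,\sum_kU_k(\omega)e^{-jn_k\theta}\Big)\le\frac{z_1+z_2}2.\tag{3.4}$$

*Proof.* By (2.1), $W_L$ is uniformly bounded on $B$. A diagonal argument gives the subsequence, and Lemma 3.1(2) gives the vanishing of $U_k$.

Let $\Lambda_n(t)=\sum_i(1-|i|/n)_+e^{jit}\ge0$ be the Fejér kernel, and fix $r$ and $\theta$. For $q=0,1,2,3$, the number $\operatorname{Re}(j^qE)$ is at most $z_1^L$ if $q$ is even, and at most $z_2^L$ if $q$ is odd. Multiply these four inequalities by $\frac14\Lambda_n(\tau\omega-\theta-q\pi/2)$ and add them. The left side becomes
$$\operatorname{Re}\sum_k(1-|n_k|/n)_+\,e^{-jn_k\theta}e^{jn_k\tau\omega}E(r,\omega).$$
The right side tends weakly to $(z_1+z_2)/2$, by the Riemann–Lebesgue lemma. Hence, for almost every $\omega$ in the band concerned,
$$\operatorname{Re}\Big[\sum_k(1-|n_k|/n)_+\,a^TU_k(\omega)e^{-jn_k\theta}-(1-1/n)De^{-j\theta}\Big]\le\frac{z_1+z_2}2.$$
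Use a countable dense set of pairs $(r,\theta)$ and let $n\to\infty$. Only finitely many $U_k(\omega)$ are nonzero, so (3.4) follows. □

We first keep the perturbation fixed. Let $m$ be the largest integer with $(4m+1)\alpha<1$. Consider the following problem in $z\in\mathbb R$ and $U_0,\dots,U_m\in L^2(B;\mathbb C^N)$:
$$\begin{cases}\min&J(z,U)=2z+2\epsilon z^2+\dfrac\epsilon\pi\displaystyle\sum_{k=0}^m\int_B\|U_k\|^2d\omega\\ \text{s.t.}&h\big(\omega,\sum_{k=0}^mU_k(\omega)e^{-jn_k\theta}\big)\le z\quad\text{for almost every }\omega\in B.\end{cases}\tag{3.5}$$
Its feasible set is nonempty, closed and convex. For $\epsilon>0$ it has a unique solution $(z^*,U^*)$. Functions on $B$ are extended to $[0,\pi]$ by zero.

**Theorem 3.3.** *Let $\epsilon>0$ be fixed, and suppose that $1/\alpha\notin\{5,9,13,\dots\}$. Let $(w^L,z_1^L,z_2^L)$ solve $(R_{L,\epsilon})$. Then, as $L\to\infty$:*

(1) *$v_L(\epsilon)\to J(z^*,U^*)$.*

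(2) *Both $z_1^L$ and $z_2^L$ tend to $z^*$, and $W_L-\sum_{k=0}^me^{-jn_k\tau\omega}U_k^*\to0$ in $L^2(0,\pi)$.*

(3) *If $\alpha>1/5$ and $(\hat w^L,\hat z^L)$ solves $(M_{L,\epsilon})$, then*
$$u_L(\epsilon)-v_L(\epsilon)\to0,\qquad\|(w^L,z_1^L,z_2^L)-(\hat w^L,\hat z^L,\hat z^L)\|\to0.$$

*Proof.* We begin with an upper bound. The function $U^*$ is bounded, by (2.3). By (iii) and optimality, it vanishes on bands containing $0$ or $\pi$.

Extend $U^*$ across each endpoint of the other bands by reflection, over a length $2\eta$. Convolve the result with a smooth probability density supported in $[-\eta,\eta]$. For small $\eta$ this gives a smooth $V$ with compact support in $(0,\pi)$. For $\omega\in B$, the vector $V(\omega)$ is an average of values $U^*(\omega')$, with $\omega'$ in the same band and $|\omega'-\omega|\le\eta$. Given $\gamma>0$, convexity and uniform continuity let us choose $\eta$ so that
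$$h\Big(\omega,\sum_kV_k(\omega)e^{-jn_k\theta}\Big)\le z^*+\gamma\ \text{ on }B,\qquad\|V-U^*\|_{L^2(0,\pi)}\le\gamma.$$

For $0\le k\le m$ we have $0<n_k\alpha<1$, so Lemma 3.1(1) applies with $\kappa=0$ and $b_L=n_k\tau$. It gives filters equal to $\sum_kV_ke^{-jn_k\tau\omega}+O(1/L)$ on $[0,\pi]$. Taking $\theta=\tau\omega$ shows that they are feasible with $z_1=z_2=z^*+\gamma+O(1/L)$. Their squared norms tend to $\frac1\pi\sum_k\|V_k\|_{L^2}^2$, by the Riemann–Lebesgue lemma. Letting $\gamma\to0$, we get
$$\limsup v_L(\epsilon)\le J(z^*,U^*).\tag{3.6}$$

The optimal solutions are bounded, by (2.2), so Lemma 3.2 applies with $\kappa=0$. The hypothesis on $\alpha$ gives $\bar K_0(\omega)=\{0,\dots,m\}$. Hence the limit $(\bar z,U)$, with $\bar z=(z_1+z_2)/2$, is feasible for (3.5). Expanding the square below and using weak convergence, we find along the subsequence that
$$v_L(\epsilon)=J(\bar z,U)+\frac\epsilon2(z_1-z_2)^2+\frac\epsilon\pi\Big\|W_L-\sum_{k=0}^me^{-jn_k\tau\omega}U_k\Big\|_{L^2(0,\pi)}^2+o(1).$$
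By (3.6), we have $(\bar z,U)=(z^*,U^*)$ and $z_1=z_2$, and the norm tends to zero. Every subsequence has such a further subsequence, so (1) and (2) hold.

If $\alpha>1/5$, then $m=0$, and $h(\omega,V_0e^{-j\theta})=\max_r|a^TV_0-D|$. The filters constructed above then satisfy $|E|\le z^*+\gamma+O(1/L)$. Thus (3.6) also holds for $u_L(\epsilon)$, and (1) and (2.2) give $u_L(\epsilon)-v_L(\epsilon)\to0$. Finally, $(\hat w^L,\hat z^L,\hat z^L)$ is feasible for $(R_{L,\epsilon})$. By strong convexity, its squared distance from the solution is at most $(u_L(\epsilon)-v_L(\epsilon))/\epsilon$. This proves (3). □

We now let the perturbation vanish. Suppose that
$$0\le\epsilon_L\to0,\qquad\frac1{2L}\log\frac1{\epsilon_L}\to\kappa\in[0,\infty].\tag{3.7}$$
The unperturbed program is included, with $\kappa=\infty$. Define
$$\Delta_\kappa=\sup_{\omega\in B^\circ}\delta_{K_\kappa(\omega)}(\omega),\qquad\Delta_\kappa'=\sup_{\omega\in B^\circ}\delta_{\bar K_\kappa(\omega)}(\omega).$$

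**Theorem 3.4.** *Assume (3.7). Then:*

(1) *$2\Delta_\kappa'\le\liminf v_L(\epsilon_L)\le\limsup v_L(\epsilon_L)\le2\Delta_\kappa$, while $u_L(\epsilon_L)\to2\delta^*$.*

(2) *If none of the numbers $|n_k\alpha-\frac12|$ is a local minimum value of $\sigma_\kappa$ on $B^\circ$, then*
$$\lim_{L\to\infty}v_L(\epsilon_L)=2\Delta_\kappa.$$
*For given $B$ and $\kappa$, this condition excludes at most countably many $\alpha$.*

(3) *If $\alpha>1/5$ and $\kappa=0$, then $v_L(\epsilon_L)\to2\delta^*$.*

*Proof.* By (2.2), optimal solutions have bounded $z_i^L$ and satisfy $\epsilon_L\|w^L\|^2\le C$. Apply Lemma 3.2 along a subsequence realizing the lower limit. It gives
$$\liminf v_L(\epsilon_L)\ge2\delta_{\bar K_\kappa(\omega)}(\omega)$$
for almost every $\omega$. For $\omega'$ close to a given $\omega\in B^\circ$, we have $\bar K_\kappa(\omega')\subset\bar K_\kappa(\omega)$. By continuity of each $\delta_K$, the inequality extends to all $\omega\in B^\circ$. This proves the lower bound.

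For the upper bound, fix $\gamma>0$, and let $B'$ be the union of the bands contained in $(0,\pi)$. We attach a set $K$ to each $\omega_0\in B'$. If $\omega_0\in B^\circ$, take $K=K_\kappa(\omega_0)$. If $\omega_0$ is an endpoint, take $K=K_\kappa(\omega')$ for a nearby $\omega'\in B^\circ$. By equicontinuity we can ensure that $\delta_K(\omega_0)<\Delta_\kappa+\gamma$. Let $F\in\mathcal T_K$ attain $\delta_K(\omega_0)$.

We claim that (3.1) holds near $\omega_0$ for all $\beta=n_k\alpha$, $k\in K$, with $\kappa$ replaced by some finite $\kappa'$. Here $\kappa'<\kappa$ if $\kappa>0$, and $\kappa'=0$ if $\kappa=0$. For $\kappa>0$, this follows from Lemma 2.1(2) and (3) at interior points, and from Lemma 2.1(4) at endpoints. For $\kappa=0$, it follows from $G_0=|y|/2$.

Choose an open interval around $\omega_0$ on which the claim holds. Take it so small that it lies in $(0,\pi)$, meets only one band, and has $h(\omega,F)<\Delta_\kappa+\gamma$ at its points in $B$. Finitely many such intervals cover $B'$. Let $F_i$ be their functions, and let $\kappa'$ now be the largest of their parameters. Let $\phi_i\ge0$ be a subordinate smooth partition of unity on $B'$.

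Lemma 3.1(1) gives filters with
$$W_L(\omega)=\sum_i\phi_i(\omega)F_i(\tau\omega)+O(1/L)\ \text{ on }B,\qquad\|w^L\|\le C_\gamma e^{\kappa'L}.\tag{3.8}$$
On $B'$, their error is a convex combination of the functions $a^TF_i(\tau\omega)-De^{-j\tau\omega}$, up to $O(1/L)$. On $B\setminus B'$ it is $O(1/L)$, by (iii). So they are feasible with $z_1=z_2=\Delta_\kappa+\gamma+O(1/L)$. Also $\epsilon_L\|w^L\|^2\to0$. This proves the upper bound.

The same construction with $K=\{0\}$ and $\kappa'=0$ gives $|E|\le\delta^*+\gamma+O(1/L)$. Since $u_L\ge2\delta^*$, the proof of (1) is complete.

For (2), we show that $\Delta_\kappa\le\Delta_\kappa'$. Only points with $K_\kappa(\omega)\ne\bar K_\kappa(\omega)$ need attention. By hypothesis, such a point is not a local minimum of $\sigma_\kappa$. So there are $\omega'\to\omega$ with $\sigma_\kappa(\omega')<\sigma_\kappa(\omega)$, and hence $\bar K_\kappa(\omega')\subset K_\kappa(\omega)$. Then
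$$\Delta_\kappa'\ge\delta_{K_\kappa(\omega)}(\omega')\to\delta_{K_\kappa(\omega)}(\omega).$$
Every local minimum value is the minimum over an interval with rational endpoints. So there are only countably many, and (2) follows.

In case (3), $K_0(\omega)=\bar K_0(\omega)=\{0\}$, and (1) applies. □

**Remark 3.5.** (1) The limit of $u_L$ is the known frequency-by-frequency limit [6, 9], and is included for comparison.

(2) For $\kappa=0$, the filters in (3.8) have bounded norms. Using them for fixed $\epsilon$ gives, for every $\alpha\in(0,1)$,
$$\limsup_{\epsilon\to0}\ \limsup_{L\to\infty}v_L(\epsilon)\le2\Delta_0.\tag{3.9}$$

## 4 The True Error of the Designs

Let $\Omega_L$ be the part of $\Omega$ whose frequencies are at distance at least $L^{-1/2}$ from the endpoints of the bands.

### 4.1 Loss of accuracy

A relaxed value below $2\delta^*$ is always obtained at the expense of the true error.

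**Theorem 4.1.** *Let $(w^L,z_1^L,z_2^L)$ satisfy the constraints of $(R_{L,\epsilon})$, with $z_1^L,z_2^L$ bounded, and let $E_L$ be the errors. Then:*

(1) *$\liminf(z_1^L+z_2^L)\ge\frac\pi2\delta^*$.*

(2) *If $\limsup(z_1^L+z_2^L)<2\delta^*$, then $\liminf\max_{\Omega_L}|E_L|>\delta^*$.*

*Proof.* Suppose that, along a subsequence, $E_L(\Omega_L)$ lies in a fixed compact convex set $S\subset\mathbb C$. Put $H(\theta)=\max_{x\in S}\operatorname{Re}(e^{j\theta}x)$. On $\Omega_L$,
$$\operatorname{Re}(e^{j\theta}e^{j\tau\omega}E_L)\le H(\theta+\tau\omega).$$
The right side tends weakly to the mean of $H$, which is $\operatorname{per}(S)/2\pi$ by Cauchy's perimeter formula. Let $U_0$ be a weak limit of $e^{j\tau\omega}W_L$. As in Lemma 3.2, we obtain $\max_r|a^TU_0-D|\le\operatorname{per}(S)/2\pi$ almost everywhere. Since $\delta$ is continuous,
$$\operatorname{per}(S)\ge2\pi\delta^*.\tag{4.1}$$

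For (1), pass to a subsequence with $z_i^L\to z_i$, and take a rectangle with half-sides slightly larger than $z_1$ and $z_2$.

If (2) fails, there is a subsequence with $\limsup\max_{\Omega_L}|E_L|\le\delta^*$ along which one of the two bounds, say $z_1^L$, is at most some $z<\delta^*$. For small $\gamma>0$, the set $S=\{x:|x|\le\delta^*+\gamma,\ |\operatorname{Re}x|\le z\}$ has perimeter less than $2\pi\delta^*$. This contradicts (4.1). □

Whether additional harmonics lower the value can be read from the unrelaxed solution.

**Proposition 4.2.** *Let $\delta(\omega)>0$ be attained at $U_0$, and put $e(r)=a(r,\omega)^TU_0-D(r,\omega)$. Then $\delta_K(\omega)=\delta(\omega)$ if and only if some probability measure $\lambda$ on $\{r\in R(\omega):|e(r)|=\delta(\omega)\}$ satisfies*
$$\int\big(\overline{e(r)}/|e(r)|\big)^{n_k}a(r,\omega)\,d\lambda(r)=0\qquad\text{for all }k\in K.\tag{4.2}$$

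*Proof.* Equality holds exactly when $U_0e^{-j\theta}$ minimizes $h(\omega,\cdot)$ on $\mathcal T_K$. A maximum of a compact continuous family of affine functions is minimal exactly where zero lies in the convex hull of the active gradients [10]. The active pairs $(r,\theta)$ are those with $|e(r)|=\delta(\omega)$ and $e^{-j\theta}=\overline{e(r)}/|e(r)|$. The coefficient of $U_k$ at such a pair is $e^{-jn_k\theta}a(r,\omega)$. □

### 4.2 Tapering

Theorem 3.3 compares the solutions in the Euclidean norm. A window on the taps gives a pointwise bound for finite $L$, and also makes the filters sparse. The argument resembles the interpolation proofs of Bernstein's inequality [4].

Fix an even Schwartz function $\psi\ge0$ with integral $1$, such that $\hat\psi(s)=\int\psi(t)e^{-jst}dt$ vanishes for $|s|\ge1$.

**Theorem 4.3.** *Let $a$ and $D$ be Lipschitz in $\omega$, uniformly in $r$. Let $M$ be an integer with*
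$$1\le M\le\min\{2\tau,\ 5\tau-L+1\}.$$
*Let $(w,z_1,z_2)$ be feasible for $(R_{L,\epsilon})$, and put $\tilde w_l=\hat\psi((l-\tau)/M)\,w_l$. Then each new filter has at most $2M$ nonzero taps. If $(r,\omega)\in\Omega$ and $\omega$ is at distance $d>0$ from the endpoints of its band, then for every $n\ge1$ the new error satisfies*
$$|\tilde E(r,\omega)|\le\frac{z_1+z_2}2+\frac{C(1+z_1+z_2)}M+\frac{C_n(1+\sqrt L\,\|w\|)}{(Md)^n}.$$
*The constants depend only on $a$, $D$, $\psi$ and $n$.*

*Proof.* The number of taps follows from the support of $\hat\psi$. Choose $t_0$ with $e^{-j\tau t_0}\tilde E(r,\omega)=|\tilde E(r,\omega)|$. For $i\in\mathbb Z$, put
$$t_i=t_0+\frac{i\pi}{2\tau},\qquad c_i=\frac{\pi M}{2\tau}\psi(Mt_i)\ge0.$$
Poisson summation gives
$$\sum_ic_ie^{-jst_i}=\sum_{q\in\mathbb Z}\hat\psi\Big(\frac{s+4\tau q}M\Big)e^{4jq\tau t_0}.$$
Taking $s=0$ and $s=2\tau$, we see that the $c_i$ with even $i$ add up to $1/2$, as do those with odd $i$. For $s=l-\tau$ with $0\le l<L$, only $q=0$ contributes, because $s+4\tau\ge M$ and $s-4\tau\le-M$. Hence $\tilde W(\omega)=\sum_ic_ie^{j\tau t_i}W(\omega+t_i)$, and
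$$|\tilde E(r,\omega)|=\sum_ic_i\operatorname{Re}\Big(j^i\big[a(r,\omega)^TW(\omega+t_i)-D(r,\omega)e^{-j\tau(\omega+t_i)}\big]\Big).$$

For $|t_i|<d$, the bracket differs from $E(r,\omega+t_i)$ by at most $C(1+z_1+z_2)|t_i|$, by (2.1). Moreover, $\operatorname{Re}(j^iE)$ is at most $z_1$ for even $i$ and at most $z_2$ for odd $i$. For the remaining $i$, the bracket has modulus at most $C(1+\sqrt L\|w\|)$.

The points $Mt_i$ form a lattice of mesh at most $\pi$. So $\sum_ic_i|t_i|\le C/M$ and $\sum_{|t_i|\ge d}c_i\le C_n(Md)^{-n}$, which gives the bound. □

**Remark 4.4.** Let the data be Lipschitz, let $\alpha>1/5$, and let $\epsilon_L=L^{-p}$ with $p>0$. Take $M=\lfloor\rho L\rfloor$ for a small fixed $\rho>0$. By (2.2), Theorem 3.4(3) and Theorem 4.3, the tapered solutions have true error at most $\delta^*+o(1)$ on $\Omega_L$. At most a fraction $2\rho$ of their taps is nonzero. We make no such claim for frequencies closer to the band edges.

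## 5 Examples

**Example 5.1.** Take one microphone and one band $B=[\omega_1,\omega_2]\subset(0,\pi)$. Take two positions $r_1,r_2$ at distances $d_1<d_2$, with travel times of $t_1$ and $t_2=t_1+\frac12$ sampling periods. Following the propagation model of [7], put
$$a(r_i,\omega)=e^{-j\omega t_i}/d_i,\qquad D(r_1,\omega)=e^{-j\omega t_1},\qquad D(r_2,\omega)=0.$$
Then $\delta(\omega)=d_1/(d_1+d_2)$, attained at $U_0=d_1d_2/(d_1+d_2)$. Condition (4.2) becomes
$$\lambda_1e^{4jk\omega t_1}/d_1=\lambda_2e^{4jk\omega t_2}/d_2.$$
It cannot hold for both $k=0$ and $k=1$, since $e^{2j\omega}\ne1$. Therefore
$$\max_B\delta_{\{0,1\}}<\delta^*.\tag{5.1}$$

*Short delay.* If $\alpha<1/5$, then $1\in K_\kappa(\omega)$ for all $\kappa$ and $\omega$, so $\Delta_\kappa<\delta^*$. By (3.9) and $u_L\ge2\delta^*$, we also have $\liminf(u_L(\epsilon)-v_L(\epsilon))>0$ for every sufficiently small fixed $\epsilon$. Thus the constant $1/5$ in Theorem 3.3(3) cannot be lowered.

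*Central delay.* Let $\alpha=1/2$, as in [7]. Then $K_\kappa(\omega)=\{k:2|k|<\sigma_\kappa(\omega)\}$. If $g$ is the Green function of the interval $[\cos\omega_2,\cos\omega_1]$, then $G_\infty(\omega,y)=\frac12g(\cos(\omega+jy))$. Hence
$$\sigma_\infty(\omega)=\frac{\sin\omega}{2\sqrt{(\cos\omega_1-\cos\omega)(\cos\omega-\cos\omega_2)}}.$$
Let $b$ be the width of the band and $\omega_c$ its midpoint. The product under the root equals
$$\sin^2(b/2)\sin^2\omega-\big(\cos\omega_c-\cos(b/2)\cos\omega\big)^2,$$
so $\min\sigma_\infty=1/(2\sin(b/2))$. By Theorem 3.4(1) and (5.1),
$$v_L(0)\to2\delta^*\ \text{ if }\sin(b/2)>\tfrac14,\qquad\limsup v_L(0)<2\delta^*\ \text{ if }\sin(b/2)<\tfrac14.$$
For fixed $L$ we have $v_L(\epsilon)\to v_L(0)$ as $\epsilon\to0$. So in the second case, Theorem 3.3(3) and (3.9) give
$$\limsup_{L\to\infty}\ \lim_{\epsilon\to0}v_L(\epsilon)<2\delta^*=\lim_{\epsilon\to0}\ \lim_{L\to\infty}v_L(\epsilon).$$
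At a sampling rate of 8 kHz, this happens for every band narrower than 640 Hz.

**Example 5.2.** In Example 5.1, multiply $D$ by a positive, continuous, strictly decreasing function of $\omega$. Each $\delta_K(\omega)$ is multiplied by the same function. Now $\delta$ attains its maximum only at $\omega_1$, and (5.1) still holds.

Let $\kappa>0$. By Lemma 2.1(4), $1\in K_\kappa(\omega)$ near $\omega_1$. On the rest of the band, $\delta$ is bounded away from $\delta^*$. Hence $\Delta_\kappa<\delta^*$ for every $\kappa>0$, whatever the delay ratio and the width of the band.

**Corollary 5.3.** *Assume (iv) with $\alpha\ne1/5$, and assume (3.7). Then $v_L(\epsilon_L)\to2\delta^*$ for all data satisfying (i)–(iii) if and only if $\alpha>1/5$ and $\kappa=0$. In every other case there are data, with one microphone and two positions, for which every sequence of optimal designs satisfies*
$$\liminf_{L\to\infty}\ \max_{\Omega_L}|E_L|>\delta^*.$$

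*Proof.* Sufficiency is Theorem 3.4(3). Use Example 5.1 if $\alpha<1/5$, and Example 5.2 if $\kappa>0$. In both cases Theorem 3.4(1) gives $\limsup v_L(\epsilon_L)<2\delta^*$. Since $z_1^L+z_2^L\le v_L(\epsilon_L)$, Theorem 4.1(2) applies. □

## 6 Conclusions

Under (i)–(iv), we have found the long-filter limit of the perturbed linear relaxation, apart from countably many delay ratios. The gap between the relaxed and unrelaxed values vanishes when the delay exceeds one fifth of the filter length and the perturbation is fixed or decays subexponentially. This covers the choice made in [7], a central delay and a fixed perturbation. A shorter delay, or an exponentially small perturbation, can leave a loss that no increase in length removes. We have not determined the limit at the exceptional delay ratios, or the pointwise error next to the band edges.
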